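\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\noi}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CE}{\mathrm{CE}}

\begin{document}
\title{A spectral approach for long-run pairs trading with finitely
many positions and transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noi {\bf Abstract}:
Pairs trading rules with transaction costs usually switch among two or
three fixed positions, while singular control models allow a continuum
of positions and are solved numerically. We determine what each
additional position is worth over a long horizon. For any finite menu
of positions in any number of Ornstein-Uhlenbeck spreads, possibly with
light-tailed jumps, we find the optimal exponential decay rate of the
shortfall probability under a solvency constraint. It is the common
principal Dirichlet eigenvalue of a family of polyhedral no-transaction
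regions, and it also gives the long-run value under exponential utility
in the limit of large positions. For one Gaussian spread with
mean-reversion speed $\kappa$, the rate depends on the menu only through
its size $k+1$. As costs vanish, it tends to $k\kappa$ and the
standardized trading boundaries tend to the zeros of the $k$th Hermite
polynomial. For a fixed number of reversible Gaussian spreads with
largest speed $\kappa_*$, no menu has a rate above
$\kappa_*(k+O(k^{4/5}))$. Thus, as costs vanish and then $k$ grows,
trading the fastest spread alone is asymptotically optimal. This follows
from a spectral analogue of the plank theorem, which we prove.

\bigskip
\noi {\bf Keywords:} Cointegration, Dirichlet eigenvalues, optimal
switching, pairs trading, plank problem, transaction costs.

\section{Introduction}

A pairs trader holds opposite positions in two stocks whose prices move
together, and earns a profit when their spread returns to its usual
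level. The trader has to decide when to trade and how large a position to
hold. In the rule tested by \citet{GGR}, a position of fixed size is
opened at two standard deviations and closed when the prices converge.
A natural alternative is to build the position in several steps, or to
move among portfolios of many cointegrated stocks.

The stochastic control literature has mostly treated size and timing
separately. \citet{MPW} and \citet{TY} obtained optimal positions for a
pair when trading is free, and \citet{LP} considered many stocks. With
transaction costs, \citet{ZZ}, \citet{LL} and \citet{NP} found optimal
times for moving among two or three given positions. \citet{Xing} joined
the two decisions in a singular control problem, computed its transaction
regions for exponential utility, and found numerically that varying the
number of shares improves on the two-standard-deviation rule. That paper
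also proposed extensions to several cointegration relationships and to
jumps. It leaves open how much is gained from the freedom to vary the
position, and how this freedom should be used when many spreads are
available.

We study these questions for a trader who may use $k+1$ positions over a
long horizon $T$. Performance is measured by exponential utility and by
the probability of failing to earn a modest profit. The decay of such
probabilities is central to the notion of statistical arbitrage
\citep{HJTW,FS}, and its relation to risk-sensitive control is known in
frictionless markets \citep{HNS}. For an Ornstein-Uhlenbeck (OU) price,
the frictionless certainty equivalent is of order $T^2$ \citep{GNR};
see \citet{HR} for weaker mean reversion. \citet{Dol} solved the OU
problem with linear price impact and obtained growth of order $T$.
\citet{MS} found the width of the no-transaction band under small linear
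costs for a local criterion. These results do not describe how the value
depends on the number of positions.

We prove three main results. First, for every finite menu, with any
number of spreads and at every positive cost level, the optimal shortfall
exponent of a solvent trader is found by making the principal eigenvalues
of certain polyhedra equal. The same number gives the utility growth rate
in the limit of large positions. Second, for one Gaussian spread the
equalization is a Sturm-Liouville problem whose zero-cost limit is the
$k$th nonzero eigenvalue $k\kappa$ of the spread. In this limit each
additional position is worth exactly one unit of mean-reversion speed.
When the spread is a combination of price levels, we also obtain the
exact best utility growth rate over all strategies with $k+1$ positions,
with no restriction on their sizes or on solvency. Third, for a fixed
number of reversible Gaussian spreads, no choice of $k+1$ portfolios
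improves on the zero-cost value of the fastest single spread, to leading
order in $k$.

The proofs use ideas from several areas. Equalizing eigenvalues is
familiar from spectral minimal partitions \citep{HHT}, and without costs
our regions are power diagrams, as in \citet{AHA}. The third result is a
spectral counterpart of the covering theorems of \citet{Bang} and
\citet{Kad}; see \citet{AK} for power diagrams. Its proof uses products
of affine functions, as in the polynomial approach to planks
\citep{OM,GKP}, a dimension count as in \citet{Dvir}, and integration
along normal segments in the manner of \citet{Her}.

Section 2 sets up the model and solves the problem for a general menu.
Section 3 evaluates the solution for one spread and bounds it for
several. Section 4 gives examples and a comparison with the benchmark
rule, and Section 5 concludes. All proofs are in the appendix.

\section{A trading problem with finitely many positions}

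\subsection{Model specification}

Let the vector $X_t\in\R^m$ of spreads satisfy
\begin{equation}\label{dyn}
dX_t=K(\theta-X_t)\,dt+\Sigma\,dB_t+dJ_t,\qquad X_0=x_0 .
\end{equation}
The eigenvalues of $K$ have positive real parts, $\Sigma$ is invertible,
and $B$ is a standard Brownian motion. The process $J$ is an independent
compound Poisson process, possibly zero, whose jumps have all exponential
moments. The filtration satisfies the usual conditions, and $(B,J)$ is a
L\'evy process with respect to it.

A {\it menu} is a list $y_0,\dots,y_k$ of distinct vectors in $\R^m$,
with $k\ge1$. When the spread is $x$, position $y_i$ is worth $v_i(x)$,
and a move from $y_i$ to $y_j$ requires the payment
\[
C_{ij}(x)=v_j(x)-v_i(x)+f_{ij}(x),
\]
where $f_{ij}$ is the transaction cost. We assume the following
throughout.
\begin{enumerate}
\item[(a)] The functions $v_i$ and $f_{ij}$ are continuous, and $v_i$
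has at most linear growth.
\item[(b)] $f_{ii}=0$, $f_{ij}>0$ for $i\ne j$, and
$f_{il}\le f_{ij}+f_{jl}$.
\item[(c)] For $i\ne j$, both $v_j-v_i$ and $C_{ij}$ are strictly
increasing functions of $(y_j-y_i)\cdot x$.
\end{enumerate}
Two markets with proportional costs satisfy these assumptions.

\medskip
{\it Model A (cointegrated price levels).} There are $n$ stocks with
discounted prices $S_t$, and $X_t=\beta^\top S_t$ for an $n\times m$
matrix $\beta$ of rank $m$. Position $y$ consists of the shares
$\beta y$, and trading one share of stock $l$ costs $\epsilon_l>0$. Then
\[
v_i(x)=y_i\cdot x,\qquad
f_{ij}=\sum_{l=1}^n\epsilon_l\,\big|(\beta(y_j-y_i))_l\big| .
\]
For $m=1$ we write $f_{ij}=\epsilon|y_j-y_i|$. One unit of the spread
then has ask price $a(x)=x+\epsilon$ and bid price $b(x)=x-\epsilon$.

\medskip
{\it Model B (cointegrated log-prices).} As in \citet{Xing}, two stocks
$P,Q$ have prices $p_t,q_t$ with $X_t=\log(q_t/p_t)$. Purchases cost
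$a_p,a_q>1$ times the price and sales yield $b_p,b_q\in(0,1)$ times the
price. The trader holds $g-y$ shares of $P$ and $g+y$ shares of $Q$, and
pays for each purchase by selling the other stock. In units of
$p_t+q_t$, her wealth is $g+y\tanh(X_t/2)$, so $v_i(x)=y_i\tanh(x/2)$.
Raising $y$ by one lowers $g$ by the solution $a$ of
$a_qq(1-a)=b_pp(1+a)$, and the opposite trade is similar. The ask and bid
prices are therefore
\[
a(x)=\tanh\frac{x+\log(a_q/b_p)}2,\qquad
b(x)=\tanh\frac{x-\log(a_p/b_q)}2 .
\]
Here we set $\epsilon=\frac12\log\{a_pa_q/(b_pb_q)\}$. Unlike in
\citet{Xing}, profits are kept in the two stocks and not in a bond, so
the dynamics of $p_t$ play no role.

\medskip
A strategy is an adapted right-continuous process
$I_t\in\{0,\dots,k\}$ with finitely many jumps on $[0,T]$. Given
$I_{0-}$ and $g_{0-}$, the account and the terminal wealth are
\[
g_t=g_{0-}-\sum_{0\le s\le t}C_{I_{s-}I_s}(X_s),\qquad
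W_T=g_T+v_{I_T}(X_T).
\]
For the utility $U(w)=1-e^{-\gamma w}$ with $\gamma>0$, the optimal
certainty equivalent is
\[
\CE_T(\gamma)=\sup_I\Big\{-\frac1\gamma\log E e^{-\gamma W_T}\Big\}.
\]

\subsection{No-transaction regions and their eigenvalues}

For an open polyhedron $D$, let $\tau_D=\inf\{t\ge0:X_t\notin D\}$. If
$D$ is bounded, its {\it principal Dirichlet eigenvalue} is
\[
\lambda(D)=-\lim_{t\to\infty}\frac1t\log\sup_xP_x(\tau_D>t),
\]
where the limit exists by submultiplicativity. In general we put
$\lambda(D)=\lim_{R\to\infty}\lambda(D\cap(-R,R)^m)$ and
$\lambda(\emptyset)=\infty$. For a reversible diffusion, $\lambda(D)$ is
the usual infimum of the Rayleigh quotient.

Assign a book value $c_i$ to each position $y_i$. For
$c=(c_0,\dots,c_k)$, define
\begin{equation}\label{regions}
D_i(c)=\{x:\ c_j-c_i-C_{ij}(x)<0\ \text{ for all }j\ne i\}.
\end{equation}
This is the set where every trade out of $y_i$ lowers the book wealth
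$g+c_I$. By (c), it is an open convex polyhedron.

\medskip
{\bf Theorem 1}. {\it There is a vector $c^*$ for which the $k+1$
eigenvalues $\lambda(D_i(c^*))$ are equal. Their common value $\Lambda$
is finite, and}
\begin{equation}\label{minmax}
\Lambda=\max_c\min_i\lambda(D_i(c))=\min_c\max_i\lambda(D_i(c)).
\end{equation}

Thus every trial vector $c$ gives both a lower and an upper bound for
$\Lambda$.

\subsection{Optimal trading over long horizons}

For $\eta>0$, define the {\it $\eta$-rule} as follows. The trader keeps
position $y_i$ while $X_t$ lies in
\[
D_i^\eta=\{x:\ c_j^*-c_i^*-C_{ij}(x)<\eta\ \text{ for all }j\ne i\}.
\]
Otherwise she moves to the first index $j$ that maximizes
$c_j^*-C_{ij}(X_t)$. Let $W_T^\eta$ be her terminal wealth.

\medskip
{\bf Theorem 2}. {\it For every $\delta>0$ there are $\eta>0$ and
$\gamma_0<\infty$ with the following properties.
\begin{enumerate}
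\item[(i)] For all $\gamma\ge\gamma_0$,
\[
\Lambda-\delta\le\liminf_{T\to\infty}-\frac1T\log Ee^{-\gamma W_T^\eta}
\le\limsup_{T\to\infty}\frac{\gamma\,\CE_T(\gamma)}T\le\Lambda+\delta .
\]
\item[(ii)] Let $\ell_T\to\infty$ with $\ell_T/T\to0$, and let
${\cal T}_T$ be the set of strategies satisfying the solvency constraint
$W_T\ge-\ell_T(1+|X_T|)$ almost surely. Then
\[
\lim_{T\to\infty}-\frac1T\log\inf_{I\in{\cal T}_T}P(W_T\le\ell_T)=\Lambda .
\]
The $\eta$-rule belongs to ${\cal T}_T$ for large $T$, and
$P(W_T^\eta\le\ell_T)\le e^{-(\Lambda-\delta)T+o(T)}$.
\end{enumerate}}

In Models A and B, multiplying the menu by a positive constant multiplies
all trading gains by that constant and leaves $\Lambda$ unchanged. Hence
part (i) applies to any fixed $\gamma$ once the positions are large
enough.

\section{The value of $k+1$ positions}

\subsection{One spread}

Let $dX_t=\kappa(\theta-X_t)dt+\nu\,dB_t$, with stationary standard
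deviation $s_0=\nu/\sqrt{2\kappa}$, and order the menu so that
$y_0>\dots>y_k$. Let $z_1<\dots<z_k$ be the zeros of the Hermite
polynomial $He_k(z)=(-1)^ke^{z^2/2}(d/dz)^ke^{-z^2/2}$.

\medskip
{\bf Theorem 3}. {\it Consider Model A or B with this spread.
\begin{enumerate}
\item[(i)] There are unique points
$-\infty=t_0<t_1<\dots<t_k<t_{k+1}=\infty$ such that the intervals
\begin{equation}\label{intervals}
(t_i-\epsilon,\ t_{i+1}+\epsilon),\qquad i=0,\dots,k,
\end{equation}
have a common eigenvalue $\Lambda_k(\epsilon)$. For every menu of $k+1$
positions, $\Lambda=\Lambda_k(\epsilon)$, and the regions $D_i(c^*)$ can
be taken to be these intervals.
\item[(ii)] We have $\Lambda_k(\epsilon)<k\kappa$. As
$\epsilon\downarrow0$, $\Lambda_k(\epsilon)\to k\kappa$ and
$t_i\to\theta+s_0z_i$ for $1\le i\le k$.
\item[(iii)] In Model A, for every $\gamma>0$,
\[
\sup_{y_0,\dots,y_k}\liminf_{T\to\infty}\frac{\CE_T(\gamma)}T
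=\sup_{y_0,\dots,y_k}\limsup_{T\to\infty}\frac{\CE_T(\gamma)}T
=\frac{\Lambda_k(\epsilon)}\gamma .
\]
\end{enumerate}}

Part (iii) covers positions of all sizes and all adapted strategies, and
it needs no solvency constraint.

\subsection{Several spreads}

With $m\ge2$ spreads, the menu can point in many directions and the
regions \eqref{regions} can have many shapes. They are always convex and
cover $\R^m$, and these two facts are enough to bound $\Lambda$. Let $\mu$
be the standard Gaussian measure on $\R^m$, and for open $D$ put
\[
\lambda_0(D)=\inf\Big\{\int|\nabla F|^2d\mu\ :\
F\in C_c^\infty(D),\ \int F^2d\mu=1\Big\}.
\]

{\bf Theorem 4}. {\it For each $m\ge2$ there is a constant $C_m$ with the
following property. If $N$ open convex sets cover $\R^m$, then one of
them satisfies $\lambda_0(D)\le N+C_mN^{4/5}$.}

\medskip
The leading term is sharp. The zeros of $He_{N-1}(x_1)$ divide $\R^m$
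into $N$ convex sets of eigenvalue $N-1$, and a slight enlargement gives
an open cover.

\medskip
{\bf Theorem 5}. {\it In Model A with $m\ge2$, suppose that $J=0$ and
that $X$ is reversible, that is, $K\Sigma\Sigma^\top$ is symmetric. Let
$\kappa_*$ be the largest eigenvalue of $K$. For every menu of $k+1$
positions and all costs,
\[
\Lambda\le\kappa_*\big(k+C_m'k^{4/5}\big),
\]
where $C_m'$ depends only on $m$. If the menu consists of $k+1$ multiples
of an eigenvector of $K^\top$ for $\kappa_*$, then $\Lambda\to k\kappa_*$
as the costs tend to zero.}

\section{Examples}

\subsection{Buy and sell boundaries}

In Theorem 3, as $\eta\downarrow0$, the $i$th lot $y_{i-1}-y_i$ is bought
at $t_i-\epsilon$ and sold at $t_i+\epsilon$. Such a round trip exactly
breaks even. The margin $\eta$ must therefore stay positive, and the
rules approach the optimal rate as $\eta\downarrow0$. Table 1 gives the
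limits for vanishing costs.

\begin{table}[ht]
\centering
\caption{Optimal boundaries and rates as $\epsilon\downarrow0$}
\medskip
\begin{tabular}{c|c|c}\hline\hline
Positions & Boundaries $(t_i-\theta)/s_0$ & $\Lambda$\\ \hline
2 & $0$ & $\kappa$\\
3 & $\pm1$ & $2\kappa$\\
4 & $0,\ \pm1.732$ & $3\kappa$\\
5 & $\pm0.742,\ \pm2.334$ & $4\kappa$\\ \hline\hline
\end{tabular}
\end{table}

For an example with many stocks, take Model A with equal costs and prices
$S_l=Z+U_l$, $l=1,\dots,n$. Here $Z$ is a common trend, and the $U_l$ are
independent OU processes with identical parameters and speed $\kappa$.
Let the menu consist of all permutations of a share vector whose entries
are distinct and sum to zero. By symmetry we may take $c^*=0$. As costs
vanish, the regions tend to the cones on which the ranking of the prices
is constant. On each cone, $\prod_{l<l'}|U_l-U_{l'}|$ is a positive
Dirichlet eigenfunction, because it is harmonic and homogeneous of degree
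$\binom n2$. Hence $\Lambda\to\binom n2\kappa$, by Lemma 1 in the
appendix. Each pair of stocks contributes $\kappa$, although only $n-1$
spreads are linearly independent.

\subsection{Performance of the benchmark rule}

Consider the benchmark that opens a long or short position at
$\theta\pm2s_0$ and closes it at $\theta$, starting flat inside this
band. It never trades if the spread stays in the band. Its exponent under
either criterion is thus at most $\lambda((\theta-2s_0,\theta+2s_0))$.
The even solution of $\phi''-z\phi'+\phi/4=0$ with $\phi(0)=1$ has
\[
\phi(2)=1-\tfrac12-\tfrac7{24}-\tfrac7{48}-\tfrac{23}{384}
-\tfrac{713}{34560}-\cdots<0,
\]
since all omitted terms are negative. The eigenvalue is therefore below
$\kappa/4$. For small costs, the same three positions can achieve a
shortfall exponent more than eight times as large.

\section{Concluding remark}

We have expressed the long-run value of a finite menu of positions as an
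equalized Dirichlet eigenvalue. For one Gaussian spread and vanishing
costs, the value grows by $\kappa$ with each new position. For a fixed
number of reversible Gaussian spreads, no menu improves on the fastest
single spread to leading order.

Three questions remain open. First, we do not know whether the term
$k^{4/5}$ in Theorem 5 can be removed. Second, outside the setting of
Theorem 3(iii), our utility result concerns large positions, and we have
not excluded a better rate at intermediate sizes. Third, if wealth in
Model B is measured in dollars, a fixed menu has a nonstationary
exposure, and our results do not cover that problem.

\begin{thebibliography}{99}

\bibitem[Akopyan and Karasev(2012)]{AK}
A.~Akopyan and R.~Karasev. Kadets-type theorems for partitions of a
convex body. \emph{Discrete Comput. Geom.}, 48:766--776, 2012.

\bibitem[Aurenhammer et~al.(1998)]{AHA}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and
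least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

\bibitem[Bang(1951)]{Bang}
T.~Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math.
Soc.}, 2:990--993, 1951.

\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and
Pr\'ekopa-Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Dolinsky(2025)]{Dol}
Y.~Dolinsky. Exponential hedging for the Ornstein-Uhlenbeck process in
the presence of linear price impact. arXiv:2509.25472, 2025.

\bibitem[Dvir(2009)]{Dvir}
Z.~Dvir. On the size of Kakeya sets in finite fields. \emph{J. Amer.
Math. Soc.}, 22:1093--1097, 2009.

\bibitem[F\"ollmer and Schachermayer(2008)]{FS}
H.~F\"ollmer and W.~Schachermayer. Asymptotic arbitrage and large
deviations. \emph{Math. Financ. Econ.}, 1:213--249, 2008.

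\bibitem[Gatev et~al.(2006)]{GGR}
E.~Gatev, W.~N. Goetzmann, and K.~G. Rouwenhorst. Pairs trading:
Performance of a relative-value arbitrage rule. \emph{Rev. Financ.
Stud.}, 19:797--827, 2006.

\bibitem[Glazyrin et~al.(2023)]{GKP}
A.~Glazyrin, R.~Karasev, and A.~Polyanskii. Covering by planks and
avoiding zeros of polynomials. \emph{Int. Math. Res. Not.}, 2023.

\bibitem[Guasoni et~al.(2021)]{GNR}
P.~Guasoni, L.~Nagy, and M.~R\'asonyi. Young, timid, and risk takers.
\emph{Math. Finance}, 31:1332--1356, 2021.

\bibitem[Hata et~al.(2010)]{HNS}
H.~Hata, H.~Nagai, and S.-J. Sheu. Asymptotics of the probability
minimizing a ``down-side'' risk. \emph{Ann. Appl. Probab.}, 20:52--89,
2010.

\bibitem[Helffer et~al.(2009)]{HHT}
B.~Helffer, T.~Hoffmann-Ostenhof, and S.~Terracini. Nodal domains and
spectral minimal partitions. \emph{Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire}, 26:101--138, 2009.

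\bibitem[Hersch(1960)]{Her}
J.~Hersch. Sur la fr\'equence fondamentale d'une membrane vibrante:
\'evaluations par d\'efaut et principe de maximum. \emph{Z. Angew. Math.
Phys.}, 11:387--413, 1960.

\bibitem[Hoffmann and R\'asonyi(2026)]{HR}
B.~Hoffmann and M.~R\'asonyi. Exponential investors with weakly
mean-reverting prices. arXiv:2610.08631, 2026.

\bibitem[Hogan et~al.(2004)]{HJTW}
S.~Hogan, R.~Jarrow, M.~Teo, and M.~Warachka. Testing market efficiency
using statistical arbitrage with applications to momentum and value
strategies. \emph{J. Financ. Econ.}, 73:525--565, 2004.

\bibitem[John(1948)]{John}
F.~John. Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R. Courant}, 187--204.
Interscience, 1948.

\bibitem[Kadets(2005)]{Kad}
V.~Kadets. Coverings by convex bodies and inscribed balls. \emph{Proc.
Amer. Math. Soc.}, 133, 2005.

\bibitem[Knaster et~al.(1929)]{KKM}
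B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des
Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.},
14:132--137, 1929.

\bibitem[Leung and Li(2015)]{LL}
T.~Leung and X.~Li. Optimal mean reversion trading with transaction
costs and stop-loss exit. \emph{Int. J. Theor. Appl. Finance},
18:1550020, 2015.

\bibitem[Li and Papanicolaou(2019)]{LP}
T.~N. Li and A.~Papanicolaou. Statistical arbitrage for multiple
co-integrated stocks. arXiv:1908.02164, 2019.

\bibitem[Martin and Sch\"oneborn(2011)]{MS}
R.~Martin and T.~Sch\"oneborn. Mean reversion pays, but costs.
arXiv:1103.4934, 2011.

\bibitem[Mudchanatongsuk et~al.(2008)]{MPW}
S.~Mudchanatongsuk, J.~Primbs, and W.~Wong. Optimal pairs trading: A
stochastic control approach. \emph{American Control Conference}, 2008.

\bibitem[Newburgh(1951)]{New}
J.~D. Newburgh. The variation of spectra. \emph{Duke Math. J.},
18:165--176, 1951.

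\bibitem[Ngo and Pham(2016)]{NP}
M.~Ngo and H.~Pham. Optimal switching for the pairs trading rule: A
viscosity solutions approach. \emph{J. Math. Anal. Appl.},
441:403--425, 2016.

\bibitem[Ortega-Moreno(2021)]{OM}
O.~Ortega-Moreno. An optimal plank theorem. \emph{Proc. Amer. Math.
Soc.}, 149:1225--1237, 2021.

\bibitem[Tourin and Yan(2013)]{TY}
A.~Tourin and R.~Yan. Dynamic pairs trading using the stochastic control
approach. \emph{J. Econ. Dyn. Control}, 37:1972--1981, 2013.

\bibitem[Xing(2019)]{Xing}
H.~Xing. A singular stochastic control approach for optimal pairs
trading with proportional transaction costs. arXiv:1911.10450, 2019.

\bibitem[Zhang and Zhang(2008)]{ZZ}
H.~Zhang and Q.~Zhang. Trading a mean-reverting asset: Buy low and sell
high. \emph{Automatica}, 44:1511--1518, 2008.

\end{thebibliography}

\section*{Appendix: Proof of Theorems}

We use four classical results.
\begin{itemize}
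\item {\it KKM lemma} \citep{KKM}. If $k+1$ closed sets cover a
$k$-simplex, and the $i$th set misses the face on which the $i$th
barycentric coordinate vanishes, then the sets have a common point.
\item The spectral radius is norm continuous on compact operators
\citep{New}.
\item The positive Dirichlet ground state of $-d^2/dx^2+V$ on an interval
is log-concave when $V$ is convex \citep{BL}.
\item A convex body in $\R^m$ contains an ellipsoid whose dilation by $m$
about its center contains the body \citep{John}.
\end{itemize}

Until the end of the proof of Theorem 2, $|\cdot|$ is a Euclidean norm
for which $|e^{-Kt}x|\le e^{-\kappa_0t}|x|$ with some $\kappa_0>0$. By
\eqref{dyn}, $X_t=e^{-Kt}X_0+Z_t$, where $Z$ does not depend on $X_0$,
$Z_1$ has a bounded density, and
\begin{equation}\label{moments}
\sup_{t\ge0}Ee^{a|Z_t|}<\infty\qquad\text{for every }a>0.
\end{equation}
For every compact set $\Gamma$ and $\rho>0$ there is $\pi_0>0$ such that,
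whenever $r\in\Gamma$ and $|x-r|\le2\rho$,
\begin{equation}\label{steer}
P_x\Big(\sup_{t\le1}|X_t-r|\le3\rho,\ |X_1-r|\le\rho\Big)\ge\pi_0 .
\end{equation}
Indeed, it suffices that no jump occurs and that $X$ stays within $\rho$
of the path $x+t(r-x)$. The change of drift needed to follow this path is
uniformly bounded in that tube, so Girsanov's theorem gives
\eqref{steer}.

Let $H=L^2(\R^m,e^{-2|x|}dx)$. For a measurable functional $\xi\in[0,1]$
of the path on $[0,1]$, put $P^\xi f(x)=E_x[\xi f(X_1)]$. We write $P^D$
when $\xi=1_{\{\tau_D>1\}}$.

\medskip
{\it Lemma 1}. (i) Each $P^\xi$ is compact on $H$, and
$|P^\xi f(x)|\le Ce^{|x|}\|f\|_H$. If $\xi_n\to\xi$ $P_x$-a.s. for every
$x$, then $P^{\xi_n}\to P^\xi$ in norm.

(ii) Let $D=\bigcap_j\{x:n_j\cdot x>u_j\}$, with finitely many fixed
vectors $n_j\ne0$ and $u_j\in[-\infty,\infty]$. Then $e^{-\lambda(D)}$ is
the spectral radius of $P^D$, and it is continuous in $(u_j)$.

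\medskip
{\it Proof}. (i) The kernel of $P^\xi$ is dominated by the transition
density, which is bounded. The Cauchy-Schwarz inequality gives
$|P^\xi f(x)|^2\le C\,E_x[e^{2|X_1|}]\,\|f\|_H^2$. The squared
Hilbert-Schmidt norm of $P^\xi-P^{\xi'}$ is at most
\[
C\int E_x\big[|\xi-\xi'|\,e^{2|X_1|}\big]e^{-2|x|}dx .
\]
Since $E_xe^{2|X_1|}\le C\exp(2e^{-\kappa_0}|x|)$, the claims follow by
taking $\xi'=0$ and by dominated convergence.

(ii) We first show that $\inf_{t\le1}n_j\cdot X_t$ has no atoms. If
$n_j\cdot X$ enters $(-\infty,u]$ before time 1, the strong Markov
property and the oscillation of Brownian motion show that the infimum is
a.s. below $u$. Otherwise it can equal $u$ only if $n_j\cdot X$ equals
$u$ at time 1 or just before a jump. These events are null, because the
variables involved have densities given $J$. Consequently
$1_{\{\tau_D>1\}}$ converges a.s. along any convergent sequence of
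vectors $(u_j)$. By (i), the spectral radius of $P^D$ is continuous.

For bounded $D$, put $s_n=\sup_xP_x(\tau_D>n)$. The pointwise bound in
(i) gives $s_{n+1}\le C\|(P^D)^n\|$ and $\|(P^D)^{n+1}\|\le Cs_n$, so the
spectral radius is $e^{-\lambda(D)}$. The general case follows by
continuity, on intersecting $D$ with growing cubes. $\hfill\Box$

\medskip
{\it Lemma 2}. Let $G$ be a bounded open polyhedron and
$\lambda'>\lambda(G)$. For each $T$ there is $z\in G$ such that every
stopping time $\sigma\le T$ satisfies
$E_z[e^{\lambda'\sigma};\tau_G>\sigma]\ge1/2$.

\medskip
{\it Proof}. Put $u(t,x)=e^{\lambda't}P_x(\tau_G>t)$. This function is
unbounded, so for some $t_1$ the number
$\bar u=\sup_{t\le t_1,\,x}u(t,x)$ exceeds $2e^{\lambda'T}$. Choose
$t^*\le t_1$ and $z$ with $u(t^*,z)>\bar u/2$. Then $t^*>T$, and the
strong Markov property gives
\[
\bar u/2<E_z\big[e^{\lambda'\sigma}u(t^*-\sigma,X_\sigma);
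\tau_G>\sigma\big]\le\bar u\,E_z[e^{\lambda'\sigma};\tau_G>\sigma].
\]
This proves the lemma. The same computation holds conditionally on the
information available at the starting time. $\hfill\Box$

\bigskip
{\it Proof of Theorem 1}. By (c), $D_i(c)$ has the form in Lemma 1(ii),
with thresholds that depend continuously on $c$. Hence $\lambda(D_i(c))$
is continuous, with values in $[0,\infty]$.

If $i$ maximizes $c_j-v_j(x)$ over $j$, then
$c_j-c_i-C_{ij}(x)\le-f_{ij}(x)<0$ for all $j\ne i$. The regions
therefore cover $\R^m$. Moreover, one of them contains a ball about the
origin whose radius does not depend on $c$. Iterating \eqref{steer} shows
that $\min_i\lambda(D_i(c))$ is bounded uniformly in $c$.

Consider the simplex $\{c\ge0:\sum_jc_j=R\}$. If $c_i=0$, then
$D_i(c)\subset\{C_{ij}>R/(k+1)\}$ for some $j\ne i$. These sets decrease
to the empty set as $R\to\infty$, so their eigenvalues tend to infinity.
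For large $R$, the closed set
$\{c:\lambda(D_i(c))=\min_j\lambda(D_j(c))\}$ thus misses the face
$c_i=0$. The KKM lemma gives $c^*$, and $\Lambda<\infty$.

Finally, take any $c$. If $i$ maximizes $c_i-c_i^*$, then
$D_i(c)\supset D_i(c^*)$. If $i$ minimizes it, the inclusion is reversed.
Hence $\min_i\lambda(D_i(c))\le\Lambda\le\max_i\lambda(D_i(c))$, which
proves \eqref{minmax}. $\hfill\Box$

\bigskip
{\it Proof of Theorem 2}. Write $c=c^*$ and $D_i=D_i(c^*)$.

\medskip
{\it Step 1: performance of the $\eta$-rule.} Suppose the rule moves from
$i$ to $j$ at $x$. By the triangle inequality and the choice of $j$,
\[
c_l-C_{jl}(x)-C_{ij}(x)\le c_l-C_{il}(x)\le c_j-C_{ij}(x)
\qquad\text{for all }l.
\]
Thus $c_l-c_j-C_{jl}(x)\le0$, and some $C_{jl}(X)$ must change by at
least $\eta$ before the next trade. Since $X$ is right-continuous with
left limits, the trades do not accumulate and the rule is well defined.
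Each trade raises $g+c_I$ by at least $\eta$. If $N_T$ is the number of
trades in $[0,T]$, then for a constant $A$,
\begin{equation}\label{gain}
W_T^\eta\ge\eta N_T-A(1+|X_T|).
\end{equation}

By Lemma 1, we can choose $\eta$ so that
$\lambda(D_i^\eta)>\Lambda-\delta/2$ for all $i$. For $0<w<1$, define an
operator on $H^{k+1}$ by
\[
Q_wf(x,i)=E\big[w^{N_1}f(X_1,I_1)\mid X_0=x,\ I_{0-}=i\big].
\]
Its entries have the form $P^\xi$. As $w\downarrow0$, it converges in
norm to the diagonal operator with entries $P^{D_i^\eta}$. For some $w>0$
its spectral radius is therefore below $e^{-(\Lambda-\delta)}$. The
Markov property and the pointwise bound in Lemma 1 give
$Ew^{N_T}\le Ce^{-(\Lambda-\delta)T}$.

Let $e^{-\gamma\eta}\le w$. By \eqref{gain}, \eqref{moments} and
H\"older's inequality, for every $r>1$,
\[
Ee^{-\gamma W_T^\eta}\le C_r\,(Ew^{N_T})^{1/r}.
\]
Letting $T\to\infty$ and then $r\downarrow1$ proves the first inequality
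in (i). The second is immediate from the definition of $\CE_T$.

\medskip
{\it Step 2: a potential that every trade lowers.} Put
$\lambda'=\Lambda+\delta$. By Lemma 1, there are bounded open polyhedra
$G_i$ with $\overline G_i\subset D_i$ and $\lambda(G_i)<\lambda'$. Choose
$\rho_0>0$ so that the closed $\rho_0$-neighborhood $G_i'$ of $G_i$ lies
in $D_i$. For small $\alpha\in(0,1)$, the function
\[
h_i(x)=\max_{0\le j\le k}\{c_j-C_{ij}(x)+\alpha f_{ij}(x)\}
\]
satisfies $h_i\ge c_i$, with equality on $G_i'$. By (c), each function
$C_{ij}-\alpha f_{ij}=(1-\alpha)C_{ij}+\alpha(v_j-v_i)$ is monotone along
every line. Hence
\begin{equation}\label{segment}
h_i\le h_i(r)\quad\text{on every segment from $r$ to a point of }G_i'.
\end{equation}
The triangle inequality in (b) gives
\begin{equation}\label{loss}
h_j-C_{ij}\le h_i-\alpha f_{ij}.
\end{equation}
Let $\Gamma$ be a closed ball containing $x_0$ and all $G_i'$, and put
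$2\omega=\alpha\min_{i\ne j}\min_\Gamma f_{ij}>0$. Choose
$0<\rho\le\rho_0$ so that $|C_{ij}(x)-C_{ij}(r)|\le\omega$ whenever
$r\in\Gamma$ and $|x-r|\le3\rho$. By \eqref{loss}, any trade made at such
a point $x$ lowers $g+h_I(r)$ by at least $\omega$. Fix an integer
$M\ge{\rm diam}(\Gamma)/\rho$, and let $\pi_0$ be as in \eqref{steer}.
None of these constants depends on $T$.

\medskip
{\it Step 3: an unfavorable event for an arbitrary strategy.} Fix $T$ and
a strategy, and keep its position constant after $T$. Let $z_i\in G_i$ be
given by Lemma 2. We divide time into rounds. A round begins at a
stopping time $t$ with a reference point $r\in\Gamma$ such that
$|X_t-r|\le\rho$. The first round has $t=0$ and $r=x_0$. Put $i=I_t$ and
$r_l=r+(l/M)(z_i-r)$.

For $l=1,\dots,M$, stage $l$ is the interval $(t+l-1,t+l]$. It succeeds
if $X$ stays within $3\rho$ of $r_l$ and ends within $\rho$ of $r_l$. If
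a trade occurs during stage $l$, the round ends at $t+l$ with new
reference point $r_l$. If there is no trade in the $M$ stages, the round
continues until the next trade or until $\max(T,t+M)$, whichever comes
first. This holding stage succeeds if $X$ stays in $G_i'$ up to and
including its end, and the new reference point is the final value of $X$.
We stop when a stage fails, or when a round ends at a time $\zeta\ge T$.
Let ${\cal A}$ be the event that no stage fails, and let $n^*$ be the
number of rounds. Then $n^*\le T+1$, and $\zeta\le T+M$ on ${\cal A}$.

By \eqref{segment}, and since $h_i=c_i$ on $G_i'$, passing to the new
reference point does not raise $h_i$. Hence $g+h_I(r)$ does not increase
over a successful round, and it falls by at least $\omega$ if the round
contains a trade. A trade at time 0 also lowers it. Every round except
possibly the last contains a trade, and $g_\zeta=g_T$. Therefore, for a
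constant $A$ independent of $T$ and of the strategy,
\begin{equation}\label{bad}
|X_T|\le A\quad\text{and}\quad W_T\le A-\omega n^*
\qquad\text{on }{\cal A}.
\end{equation}

Given the past, each of the first $M$ stages succeeds with probability at
least $\pi_0$, by \eqref{steer}. If a holding stage begins at time $s$,
then $X'_u=X_{s+u}-e^{-Ku}(X_s-z_i)$ solves \eqref{dyn} from $z_i$ and
satisfies $|X'_u-X_{s+u}|\le\rho$. The stage succeeds if $X'$ stays in
$G_i$, and its length is a stopping time bounded by $T$. By Lemma 2,
conditionally on the information at the start of a round,
\[
E\big[e^{\lambda'\cdot(\text{length of the round})};\
\text{the round succeeds}\big]\ge\pi_1:=\pi_0^M/2 .
\]
Conditioning on successive rounds yields
$E[\pi_1^{-n^*}e^{\lambda'\zeta};{\cal A}]\ge1$. If
$e^{-\gamma\omega}\le\pi_1$, then \eqref{bad} gives
\begin{equation}\label{lower}
E[e^{-\gamma W_T};{\cal A}]\ge e^{-\gamma A-\lambda'(T+M)}.
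\end{equation}
This holds for every strategy and completes the proof of (i).

\medskip
{\it Step 4: shortfall probabilities.} Fix $\gamma\ge\gamma_0$. By
\eqref{gain}, the $\eta$-rule is in ${\cal T}_T$ for large $T$, and
$P(W_T^\eta\le\ell_T)\le e^{\gamma\ell_T}Ee^{-\gamma W_T^\eta}$. For any
strategy in ${\cal T}_T$ and large $T$, \eqref{bad} shows that
$-\ell_T(1+A)\le W_T\le\ell_T$ on ${\cal A}$. By \eqref{lower},
\[
P(W_T\le\ell_T)\ge P({\cal A})\ge
e^{-\gamma\ell_T(1+A)-\gamma A-\lambda'(T+M)}.
\]
Since $\ell_T=o(T)$ and $\delta$ is arbitrary, (ii) follows.
$\hfill\Box$

\bigskip
{\it Proof of Theorem 3}. We use the standard fact that the eigenvalue of
a nonempty interval strictly decreases when the interval is enlarged.

(i) The set $\{-\infty\le t_1\le\dots\le t_k\le\infty\}$ is a simplex
with barycentric coordinates $\Phi(t_{i+1})-\Phi(t_i)$, where $\Phi$ is
the normal distribution function. If $t_i=t_{i+1}$, the $i$th interval in
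\eqref{intervals} is empty or is strictly contained in another one. Its
eigenvalue is then not the smallest. By Lemma 1 and the KKM lemma, there
is a point at which all eigenvalues are equal, and its coordinates are
strictly increasing and finite.

For any finite $t_1<\dots<t_k$, the numbers
$\pi_l=a(t_l-\epsilon)=b(t_l+\epsilon)$ increase with $l$. Choose $c$ so
that $c_{l-1}-c_l=(y_{l-1}-y_l)\pi_l$. Then
\[
c_j-c_i-C_{ij}(x)=
\begin{cases}
\sum_{l=i+1}^j(y_{l-1}-y_l)(b(x)-\pi_l),&j>i,\\[2pt]
\sum_{l=j+1}^i(y_{l-1}-y_l)(\pi_l-a(x)),&j<i.
\end{cases}
\]
Hence $D_i(c)=(t_i-\epsilon,t_{i+1}+\epsilon)$. By \eqref{minmax}, any
equalizing choice of points has common value $\Lambda$. Strict
monotonicity then determines $t_1,t_2,\dots$ in turn, which proves
uniqueness.

(ii) The function $He_k((x-\theta)/s_0)$ is an eigenfunction with
eigenvalue $k\kappa$, so each of its $k+1$ nodal intervals has principal
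eigenvalue $k\kappa$. Use the trial points $\theta+s_0z_i$ in
\eqref{intervals}. All eigenvalues are then below $k\kappa$ and tend to
$k\kappa$ as $\epsilon\downarrow0$. By \eqref{minmax}, the same holds for
$\Lambda_k(\epsilon)$. Any limit point of $(t_1,\dots,t_k)$ in
$[-\infty,\infty]^k$ divides the line into intervals of eigenvalue
$k\kappa$. By strict monotonicity it equals $(\theta+s_0z_i)_i$.

(iii) Scaling up the menu in Theorem 2(i) shows that the first supremum
is at least $\Lambda_k(\epsilon)/\gamma$. It remains to bound the second.
After rescaling time and space, assume $dX=-X\,dt+\sqrt2\,dB$. Write
$\Lambda=\Lambda_k(\epsilon)$, let $D_i$ be the intervals in (i), and put
$e_i=-\gamma y_i$, which increases with $i$.

Let $\psi_i>0$ be the ground state of $-d^2/dx^2+x^2/4-1/2$ on $D_i$. Its
eigenvalue is $\Lambda$. By log-concavity, $u_i=-\psi_i'/\psi_i$
satisfies
\begin{equation}\label{ric}
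0\le u_i'=\Lambda+\tfrac12-\tfrac14x^2+u_i^2 .
\end{equation}
It increases from $-\infty$ to $\infty$ on $D_i$. At an infinite end of
$D_i$, $\psi_i$ is a multiple of the decaying parabolic cylinder
function, so $u_i(x)-x/2\to0$. Solutions of \eqref{ric} cannot cross, and
$u_{i+1}\to-\infty$ at the left end of $D_{i+1}$, which lies in $D_i$.
Hence $u_{i+1}<u_i$ on $D_i\cap D_{i+1}$, an interval of length
$2\epsilon$.

Put $P_i=e_i+u_i$ on $D_i$, with $P_i=-\infty$ to the left of $D_i$ and
$P_i=\infty$ to the right. Let $d_i=(e_{i-1}+e_i)/2$. Starting from
$L_0=-\infty$ and $U_k=\infty$, define
\[
L_{i+1}=\min\{d_{i+1},\max(P_i,L_i)\},\qquad
U_i=\max\{d_{i+1},\min(P_{i+1},U_{i+1})\}.
\]
Let $p_i(x)$ be $P_i(x)$ truncated to the interval $[L_i(x),U_i(x)]$.
Each $p_i$ is finite, nondecreasing and locally Lipschitz. It equals
$P_0$ near $-\infty$ and $P_k$ near $\infty$, so $p_i(x)-x/2$ is bounded.

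We claim that
\begin{equation}\label{sub}
p_i'\le R_i:=\Lambda+\tfrac12-\tfrac14x^2+(p_i-e_i)^2\qquad\text{a.e.}
\end{equation}
Suppose $p_i(x)$ is none of the $d_j$. By the recursion, $p_i(x)=P_j(x)$
for some $j$, where $P_j(x)\ge d_j$ if $j>i$ and $P_j(x)\le d_{j+1}$ if
$j<i$. In all cases $|p_i(x)-e_i|\ge|u_j(x)|$, so
$R_i(x)\ge u_j'(x)\ge0$. This proves \eqref{sub} off the level sets
$\{p_i=d_j\}$. Each level set is a compact interval. On it $R_i$ is
concave, and by continuity $R_i\ge0$ at its ends. Thus $R_i\ge0=p_i'$ in
its interior, and the claim follows.

Next fix $x$ and $i<k$, and put $\underline p=\max(P_i,L_i)$ and
$\overline p=\min(P_{i+1},U_{i+1})$. Then
\[
p_i=\min\{\underline p,\max(d_{i+1},\overline p)\},\qquad
p_{i+1}=\max\{\overline p,\min(d_{i+1},\underline p)\}.
\]
If $\underline p\ge\overline p$, these two numbers are equal. Otherwise
$P_i\le p_i=\underline p<\overline p=p_{i+1}\le P_{i+1}$, which forces
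$x\in D_i\cap D_{i+1}$. Therefore
\[
0\le p_{i+1}-p_i\le(e_{i+1}-e_i)1_{D_i\cap D_{i+1}} .
\]
We can thus choose primitives $w_i$ of $p_i-x/2$ successively so that
$|w_{i+1}-w_i|\le\epsilon(e_{i+1}-e_i)$. It follows that
$|w_j-w_i|\le\epsilon|e_j-e_i|$ for all $i,j$.

For any strategy, put $Y_t=\exp\{-\gamma W_t-w_{I_t}(X_t)+\Lambda t\}$. A
trade from $i$ to $j$ changes $\log Y$ by
$\epsilon|e_j-e_i|-w_j+w_i\ge0$. Between trades, It\^o's formula for
functions with locally Lipschitz derivative gives
\[
dY_t/Y_t=(R_i-p_i')(X_t)\,dt+\sqrt2\,(e_i-w_i'(X_t))\,dB_t .
\]
The integrand of $dB_t$ is bounded. By \eqref{sub}, $Y$ is a positive
martingale times a nondecreasing process, so $EY_T\ge Y_{0-}>0$. Apply
this conclusion with $\gamma/r$ in place of $\gamma$, where $r>1$. Since
the $w_i$ have linear growth, H\"older's inequality and \eqref{moments}
give
\[
(Ee^{-\gamma W_T})^{1/r}\ge C_r^{-1}e^{-\Lambda T}
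\]
uniformly over strategies. Letting $T\to\infty$ and then $r\downarrow1$
completes the proof. $\hfill\Box$

\bigskip
{\it Proof of Theorem 4}. Here $|\cdot|$ is the standard norm, and
$C,C_1,C_2$ depend only on $m$. Put $V(x)=|x|^2/4$ and
${\cal E}(\psi)=\int(|\nabla\psi|^2+V\psi^2)\,dx$. For $\psi=Fe^{-V}$,
integration by parts gives
\[
\frac{{\cal E}(\psi)}{\|\psi\|_2^2}
=\frac{\int|\nabla F|^2d\mu}{\int F^2d\mu}+\frac m2 .
\]
If $F$ is a polynomial, its Hermite expansion therefore shows that
\begin{equation}\label{herm}
{\cal E}(\psi)\le(\deg F+m/2)\,\|\psi\|_2^2 .
\end{equation}

Suppose that every set $D_i$ of the cover has
$\lambda_0(D_i)\ge\Theta:=N+AN^{4/5}$. We obtain a contradiction when $A$
is a large constant depending on $m$ and $N$ is large. In particular we
assume $\Theta\le2N$. Small values of $N$ are then handled by adding
empty sets to the cover and increasing $C_m$.

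Let ${\cal B}=\{V<2N\}$, a ball of radius $R=\sqrt{8N}$, and put
$O_i=D_i\cap{\cal B}$ and $\rho=N^{-1/5}$. Call a nonempty $O_i$
{\it wide} if it contains an $(m-1)$-dimensional disc of radius $\rho$,
and {\it thin} otherwise. For a thin set, the two shortest semiaxes of
its John ellipsoid are at most $\rho$. It therefore lies within distance
$m\rho$ of an affine subspace of codimension two.

\medskip
{\it Step 1: one hyperplane for each wide set.} Put
$\Theta'=\Theta-C_1N^{4/5}$, where $C_1$ is chosen below and $A\ge C_1$.
On the ball $\Omega=\{V<\Theta'-4\}$ define
\[
r(x)=\frac{\pi}{2\sqrt{\Theta'-V(x)}} .
\]
This function is convex and less than 1. Let $O=O_i$ be wide, with disc
$\Delta$ and unit normal $n$. We claim that there are no
$x,x'\in O\cap\Omega$ with $x'-x$ parallel to $n$ and
$|x'-x|>r(x)+r(x')$.

Suppose there are, with $r(x)\le r(x')$. Then $O$ contains a segment $S$
of length $2r(x)$ that starts at $x$ and is parallel to $n$. By
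convexity, $O$ contains the right cylinder $(1-\rho)S+\rho\Delta$, which
has height $2(1-\rho)r(x)$ and radius $\rho^2$. Its points lie in
${\cal B}$ and within $2+2\rho R$ of $x$, so $V\le V(x)+R+\rho R^2$ on
it. Testing with the first Dirichlet eigenfunction of the Laplacian on
this cylinder gives
\[
\Theta\le\frac{\Theta'-V(x)}{(1-\rho)^2}+\frac C{\rho^4}
+V(x)+R+\rho R^2\le\Theta'+CN^{4/5}.
\]
This is false if $C_1$ exceeds the last constant $C$. We fix such a
$C_1$, and the claim follows.

The two sets $\{x\pm tn:\ x\in O\cap\Omega,\ t>r(x)\}$ are convex,
because $r$ is convex. By the claim they are disjoint, so a hyperplane
$\Pi_i$ separates them. It meets every segment $[x-r(x)n,\,x+r(x)n]$
with $x\in O\cap\Omega$. Thus
\begin{equation}\label{near}
{\rm dist}(x,\Pi_i)\le r(x)\qquad\text{for all }x\in O_i\cap\Omega .
\end{equation}
Let $\ell_i$ be an affine function with zero set $\Pi_i$.

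\medskip
{\it Step 2: a polynomial that is negligible on the thin sets.} Let
$d=\lceil m\sqrt N\rceil$. Since $\binom{d+m}m>N\binom{d+m-2}{m-2}$, some
nonzero polynomial $Q$ of degree at most $d$ vanishes on all the
codimension-two subspaces attached to thin sets. Put
\[
s=\lceil10mN^{3/10}\rceil,\qquad
F=Q^s\prod_{O_i\text{ wide}}\ell_i,\qquad\psi=Fe^{-V},
\]
and scale $Q$ so that $\|\psi\|_2=1$. For large $N$,
\begin{equation}\label{deg}
\deg F\le N+sd\le N+CN^{4/5}\le2N .
\end{equation}
A directional derivative of $\psi$ is again a polynomial times $e^{-V}$,
with degree larger by at most one. Repeated use of \eqref{herm} shows
that every derivative of $\psi$ of order $j\le s+m$, taken in unit
directions, has $L^2$ norm at most $(3N)^{j/2}$. By Sobolev's inequality,
the derivatives of order $s$ are bounded pointwise by $C(3N)^{(s+m)/2}$.
Those of order less than $s$ vanish on the subspaces. Taylor's formula
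and $s!\ge(s/e)^s$ give, on every thin set,
\[
|\psi|\le C(3N)^{m/2}\Big(\frac{em\rho\sqrt{3N}}s\Big)^s
\le C(3N)^{m/2}2^{-s}.
\]
The thin sets lie in ${\cal B}$, whose volume is $CN^{m/2}$. For large
$N$, the integral of $\psi^2$ over their union is therefore at most
$1/N$.

\medskip
{\it Step 3: a lower bound for the energy.} Let $\Pi$ be the union of the
hyperplanes $\Pi_i$. Consider the points $x\in\Omega$ that satisfy
${\rm dist}(x,\Pi)\le r(x)$ and have a unique nearest point in $\Pi$.
Join each of them to its nearest point, and let $G$ be the union of these
segments. The set $G$ is semialgebraic, hence measurable. By
\eqref{near}, almost every point of $\Omega\setminus G$ lies in a thin
set.

All points of such a segment have the same unique nearest point in $\Pi$.
Hence $G\setminus\Pi$ is a disjoint union of maximal segments, each
normal to the hyperplane on which it starts. Take one of them, with far
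end $x\in\overline\Omega$. Its length is at most $r(x)$, and $\psi$
vanishes at its starting point. Wirtinger's inequality on the segment
gives
\[
\int|\nabla\psi|^2\ge\frac{\pi^2}{4r(x)^2}\int\psi^2
=(\Theta'-V(x))\int\psi^2 .
\]
Also $V\ge V(x)-R$ on the segment. Applying Fubini's theorem on each side
of each distinct hyperplane, we obtain
\[
\int_G(|\nabla\psi|^2+V\psi^2)\,dx\ge(\Theta'-R)\int_G\psi^2dx .
\]
Outside $\Omega$ we have $V\ge\Theta'-4\ge\Theta'-R$. With Step 2, this
yields
\[
{\cal E}(\psi)\ge(\Theta'-R)(1-1/N).
\]
Comparing with \eqref{herm} and \eqref{deg} gives
$\Theta\le N+C_2N^{4/5}$, where $C_2$ does not depend on $A$. This is a
contradiction when $A>C_2$. $\hfill\Box$

\bigskip
{\it Proof of Theorem 5}. The matrix $\Sigma^{-1}K\Sigma$ is symmetric.
After an affine change of coordinates, the components of $X$ are thus
independent OU processes with standard normal stationary laws. Their
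speeds $\kappa_l\le\kappa_*$ are the eigenvalues of $K$. The Dirichlet
form is $\sum_l\kappa_l\int(\partial_lF)^2d\mu$, so
$\lambda(D)\le\kappa_*\lambda_0(D)$. The $k+1$ regions $D_i(c^*)$ are
open and convex, and they cover $\R^m$ by the proof of Theorem 1.
Theorem 4 with $N=k+1$ gives the upper bound.

If $K^\top y=\kappa_*y$, then $y\cdot X$ is a one-dimensional OU process
with speed $\kappa_*$. For a menu of multiples of $y$, the regions are
the inverse images of intervals under $x\mapsto y\cdot x$. By separation
of variables, they have the same eigenvalues as those intervals. Theorem
3(ii) now gives $\Lambda\to k\kappa_*$. $\hfill\Box$

\end{document}
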